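# VECTOR MAXIMUM PROBLEMS WITH SEVERAL RESCALINGS OF EACH OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector maximum problem keeps its solutions when each objective $f_i$ is replaced by $m_i$ continuous strictly increasing functions of $f_i$. Weighted sums of the new objectives may nevertheless reach more of these solutions. The case $m_i=1$ has been treated by KANNAI and MANTEL (1978), LI (1996), and NEUSSEL and STEIN (2026), among others. We take $p\ge3$ objectives and Pareto surfaces which are $C^{1,\alpha}$ graphs over a cube, $0<\alpha<1$, with given bounds on the norm and on the trade-off rates. We prove that one list of rescalings can make weighted sums reach every point of every such surface if and only if

$$\alpha>\max_{J\subset\{1,\dots,p\},\ |J|\ge2}\ \frac{|J|-1}{\sum_{i\in J}m_i-1}.$$

For $\alpha\le1/(p-1)$, the least number of weights is therefore exactly $\lfloor (p-1)/\alpha\rfloor+2$. Strictly below the threshold, we construct a surface on which even rescalings chosen for that surface reach only a null set.

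## 1. A Weighted Sum Problem

Throughout, $p\ge3$, $q=p-1$ and $X=[0,1]^q$. Vectors are compared componentwise, and a nonnegative nonzero vector is called semipositive. We write $|\cdot|$ for the Euclidean norm, the Lebesgue measure, or the cardinality of an index set. For $0\le\alpha<1$ and $A\ge2$, let $H(\alpha,A)$ consist of the continuously differentiable functions $h$ on $X$ such that

$$|h(0)|\le A,\qquad -A\le\partial_ih\le-1/A\quad(i=1,\dots,q),\qquad |\nabla h(x)-\nabla h(x')|\le A|x-x'|^\alpha .$$

**Basic Problem:** Given $h\in H(\alpha,A)$, find the Pareto maximum solutions of $f(x)=(x_1,\dots,x_q,h(x))$ on $X$.

Every point of $X$ is such a solution, and the Pareto surface $f(X)$ lies in $[-R,R]^p$ with $R=pA$. The question is which scalar problems produce these solutions.

**Definition 1-1:** Let $m=(m_1,\dots,m_p)$ be a vector of positive integers. A *system of type $m$* is a list $\varphi$ of continuous strictly increasing functions $\varphi_{il}:\mathbb R\to\mathbb R$ $(1\le i\le p,\ 1\le l\le m_i)$.

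**Problem 1-1:** For a given semipositive $u=(u_{il})$, maximize $F_u(f(x))$ over $x\in X$, where

$$F_u(y)=\sum_{i=1}^p\sum_{l=1}^{m_i}u_{il}\,\varphi_{il}(y_i).$$

If $x$ solves Problem 1-1, we say that $\varphi$ *supports* $x$ with the weight $u$. Put $m_J=\sum_{i\in J}m_i$, $M=m_1+\dots+m_p$ and

$$\alpha(m)=\max_{|J|\ge2}\frac{|J|-1}{m_J-1}.$$

Our results are the following two theorems.

**Theorem 1-1:** Let $0<\alpha<1$ and $A\ge2$. There is a system of type $m$ which supports every $x\in X$ for every $h\in H(\alpha,A)$ if and only if $\alpha>\alpha(m)$.

**Theorem 1-2:** Let $0\le\alpha<1$. There is an $h\in H(\alpha,2)$ such that every system, of every type $m$ with $\alpha<\alpha(m)$, supports only a null subset of $X$.

For example,

$$\alpha(k,\dots,k)=\frac{p-1}{pk-1},\qquad \alpha(k,\dots,k,1)=\frac1k .$$

In Theorem 1-2 the system may be chosen after $h$. Its case $\alpha=0$ gives a $C^1$ surface on which no finite system supports a set of positive measure. Since $F_u$ is monotone, the "if" part of Theorem 1-1 also applies to any vector maximum problem whose attainable vectors include $f(X)$ and are each dominated by a point of $f(X)$.

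KOJIMA (1971) rescaled each objective by the exponential function. He showed that maximizing the least weighted component, with $p$ weights, then yields all weak Pareto solutions of an arbitrary problem (his Theorem 2-1). For weighted sums he obtained the corresponding result under concavity (his Theorem 6-3). The theorems above determine how far rescaling can replace concavity, and how many weights this costs.

For twice continuously differentiable surfaces with bounded trade-off rates, one power or one exponential of each objective is enough (LI 1996; GOH and YANG 1998; LI and BISWAL 1998). Further sufficient conditions are given by SUN, LUO and LI (2007) and NEUSSEL and STEIN (2026), while KANNAI and MANTEL (1978) found Pareto sets which no rescaling makes convex. These works use one function for each objective. The threshold $\alpha(m)$ shows that repeating the objectives reaches all the classes $C^{1,\alpha}$, $\alpha>0$, although their members may have a second derivative nowhere.

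We record an elementary fact for later use. If $d=f(x')-f(x)$, the mean value theorem gives a $\nu\in[1/A,A]^p$ with $\langle\nu,d\rangle=0$. Hence, with $\theta=(pA)^{-2}$,

$$\max_i d_i\ge\theta|d|,\qquad \min_i d_i\le-\theta|d|. \tag{1-1}$$

In particular, deleting any one component of $f$ leaves a bi-Lipschitz map of $X$ into $\mathbb R^q$.

## 2. A Folding Lemma

In this section we build two Lipschitz functions of one variable, whose linear combinations with the identity have a prescribed growth at every point on a sparse set of scales. Folding by sawtooth functions is familiar from BEN-TAL and NEMIROVSKI (2001). The idea of storing an arithmetic progression of scales in one coordinate comes from ASSOUAD (1983).

Let $0<\gamma<1$, let $D$ be a positive integer, and let $b$ be an integer so large that $\kappa=4b^{-\gamma}\le1/8$ and $b^{1-\gamma}\ge2$. Put

$$s_k=b^{-k},\qquad w_k=s_k^\gamma=4^{-k}\kappa^k,\qquad v_k=8\kappa^Dw_k .$$

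**Lemma 2-1:** Let $\mathcal K$ be the set of nonnegative integers in one residue class modulo $D$. There are 3-Lipschitz functions $\Phi,T$ on $\mathbb R$ with the following property. For each $t\in\mathbb R$ there are $a\in[0,2]$ and $a'\in[-2,2]$ such that $G(r)=T(r)-a\Phi(r)-a'r$ satisfies, for all $d\in\mathbb R$,

$$G(t+d)-G(t)\ge\sum_{k\in\mathcal K}\left[\frac1{12}\min\Big(\frac{w_kd^2}{s_k},\,v_k|d|\Big)-3v_k\min\Big(\frac{d^2}{s_k},\,|d|\Big)\right]. \tag{2-1}$$

*Proof.* All indices below range over $\mathcal K$. Define

$$\tau_k(r)=\operatorname{dist}(r,2s_k\mathbb Z),\qquad P_k=\frac{\tau_k(s_k-\tau_k)}{s_k},\qquad R_k=\sum_{j\ge k}4^{-j}\tau_j,$$

$$\Phi=\sum_k4^{-k}\tau_k,\qquad T(r)=\sum_k\frac{\kappa^k}{s_k}\int_0^r\tau_kR_k'+\sum_kv_kP_k(r).$$

The functions $\tau_k$ and $P_k$ are 1-Lipschitz, $0\le\tau_k\le s_k$, and $v_k\le w_k\le32^{-k}$. So $\Phi$ and $T$ are 3-Lipschitz.

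Fix $t$, and choose an interval $I_k=[ns_k,(n+1)s_k]$, $n\in\mathbb Z$, containing it. On $I_k$ the function $\tau_k$ has a constant slope $\sigma_k=\pm1$, and $P_k$ coincides with a quadratic $Q_k$. Put $\pi_k=Q_k'(t)\in[-1,1]$ and

$$a=\sum_k\kappa^k\frac{\tau_k(t)}{s_k},\qquad e_k=4^{-k}\sum_{j>k}\kappa^j\frac{\tau_j(t)}{s_j},\qquad a'=\sum_k(v_k\pi_k-e_k\sigma_k).$$

Since $j>k$ implies $j\ge k+D$, we have $0\le e_k\le v_k/4$. Thus $a$ and $a'$ lie in the stated intervals.

Let $\Delta$ denote the increment from $t$ to $t+d$. The identity

$$a\Phi=\sum_k\kappa^k\frac{\tau_k(t)}{s_k}R_k+\sum_ke_k\tau_k$$

gives

$$\Delta G=\sum_k\left[\frac{\kappa^k}{s_k}\int_t^{t+d}(\tau_k-\tau_k(t))R_k'\;-\;e_k(\Delta\tau_k-\sigma_kd)\;+\;v_k(\Delta P_k-\pi_kd)\right]. \tag{2-2}$$

The function $R_k$ is even and has period $2s_k$, so $R_k=R_k\circ\tau_k$. On $[0,s_k]$ its derivative is at least $\frac23 4^{-k}$ almost everywhere. The substitution $\rho=\tau_k(r)$ therefore yields

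$$\int_t^{t+d}(\tau_k-\tau_k(t))R_k'=\int_{\tau_k(t)}^{\tau_k(t+d)}(\rho-\tau_k(t))R_k'(\rho)\,d\rho\ge\frac{4^{-k}}3(\Delta\tau_k)^2 .$$

Let $\delta_k=\operatorname{dist}(t+d,I_k)\le|d|$. Then $|\Delta\tau_k-\sigma_kd|\le2\delta_k$. Outside $I_k$ we have $P_k\ge0$ and $Q_k\le-\operatorname{dist}(\cdot,I_k)$, and hence

$$\Delta P_k-\pi_kd\ge\delta_k-d^2/s_k .$$

The left side is also at least $-2|d|\ge\delta_k-3|d|$. Consequently the $k$-th term of (2-2) is at least

$$\frac{w_k(\Delta\tau_k)^2}{3s_k}+\frac{v_k\delta_k}2-3v_k\min\Big(\frac{d^2}{s_k},|d|\Big).$$

If $\delta_k\ge|d|/4$, the second summand is at least $v_k|d|/8$. Otherwise $|\Delta\tau_k|\ge|d|/2$, and the first summand is at least $w_kd^2/(12s_k)$. Q.E.D.

## 3. Systems above the Critical Exponent

In this section we prove the "if" part of Theorem 1-1. Fix $\gamma$ with $\alpha(m)<\gamma<\alpha$. Write $\alpha(m)=\ell/(D+\ell)$ with positive integers $\ell$ and $D$, and put $n_i=m_i-1$. The definition of $\alpha(m)$ gives

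$$\ell\sum_{i\in J}n_i\ge(|J|-1)D\qquad\text{for every }J. \tag{3-1}$$

We first distribute the scales among the objectives.

**Lemma 3-1:** There are residue classes $\mathcal K_{il}$ modulo $D$ $(1\le l\le n_i)$ with the following property. For every integer $j\ge\ell$ and for all $i$ with at most one exception, some $\mathcal K_{il}$ meets $\{j-\ell+1,\dots,j\}$.

*Proof.* Applying (3-1) to $J=\{i;\ n_i\ell<D\}$, we get $\sum_i\max(D-n_i\ell,0)\le D$. So the cycle $\mathbb Z/D\mathbb Z$ contains $p$ disjoint arcs, possibly empty, of lengths $\max(D-n_i\ell,0)$. The complement of the $i$-th arc can be covered by $n_i$ sets of the form $\{k_{il},\dots,k_{il}+\ell-1\}$. Let $\mathcal K_{il}$ be the class of $k_{il}$. The residue of $j$ lies in at most one of the disjoint arcs, which proves the assertion. Q.E.D.

Let $\Phi_{il},T_{il}$ be given by Lemma 2-1 for $\mathcal K_{il}$. For $y\in\mathbb R^p$, let $a_{il},a'_{il},G_{il}$ correspond to $t=y_i$. Put $T_i=\sum_lT_{il}$ and $G_i=\sum_lG_{il}$, empty sums being zero. Each $G_i$ is $11M$-Lipschitz.

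**Lemma 3-2:** The base $b$ and constants $c_1,r_1>0$ can be chosen, depending only on $m,\gamma,A$, so that

$$\sum_i\mu_i\,(G_i(y_i')-G_i(y_i))\ge c_1|y'-y|^{1+\gamma}$$

whenever $h\in H(\alpha,A)$, $y,y'\in f(X)$, $|y'-y|\le r_1$ and $\mu\in[1/(2A),2A]^p$.

*Proof.* Let $0<\varepsilon<1$ and $r_1=\varepsilon s_\ell$. For $0<r=|y'-y|\le r_1$, take $j\ge\ell$ with $\varepsilon s_{j+1}<r\le\varepsilon s_j$. Multiply the inequalities (2-1) by the $\mu_i$ and add them. By summing two geometric series, we see that the negative terms have total size at most $C_0\Lambda$, where

$$C_0=12AM,\qquad \Lambda=v_jr^2/s_j+v_{j+1}r .$$

By (1-1), at least two indices $i$ satisfy $|y_i'-y_i|\ge\theta r$. One of them is not exceptional in Lemma 3-1. Hence, for some $k$ with $j-\ell<k\le j$, one of the positive terms is at least

$$c_0\min(w_kr^2/s_k,\ v_kr),\qquad c_0=\theta^2/(24A).$$

For this $k$ we have

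$$v_k\ge v_j,\qquad \frac{w_k}{s_k}\ge\Omega\,\frac{v_{j+1}}{s_{j+1}},\qquad\text{where }\ \Omega=\frac{b^{\gamma(D+\ell)-\ell}}{8\cdot4^D}.$$

It follows that

$$\frac{\Lambda}{v_kr}\le\varepsilon+b^{-\gamma},\qquad \frac{\Lambda}{w_kr^2/s_k}\le\frac{1+1/\varepsilon}{\Omega}.$$

Since $\gamma>\ell/(D+\ell)$, we have $\Omega\to\infty$ as $b\to\infty$. Choose first $\varepsilon$ and then $b$ so that both right sides are at most $c_0/(2C_0)$. The whole sum is then at least

$$C_0\Lambda\ge C_0v_{j+1}r\ge8C_0\kappa^Db^{-\gamma}r^{1+\gamma}.$$

Q.E.D.

**Theorem 3-1:** Let $\alpha(m)<\alpha<1$. There is a system of type $m$, consisting of locally Lipschitz functions, such that for every $h\in H(\alpha,A)$ every $x\in X$ is the unique solution of Problem 1-1 for some $u$.

*Proof.* Put $\eta=1/(50M)$. With $\lambda>0$ to be fixed at the end, define

$$\varphi_{im_i}(t)=\int_0^te^{-\lambda r}(1-\eta T_i'(r))\,dr,$$

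$$\varphi_{il}(t)=\int_0^te^{-\lambda r}\big(1-\eta T_i'(r)+2M\eta\,\Phi_{il}'(r)\big)\,dr\qquad(l\le n_i).$$

The integrands are positive, so this is a system of type $m$.

Let $h$ and $x$ be given, and put $y=f(x)$. Combine the $\varphi_{il}$ $(l\le n_i)$ with the coefficients $a_{il}/(2M)$, and $\varphi_{im_i}$ with the coefficient $1-\sum_la_{il}/(2M)>0$. The combination has the derivative

$$e^{-\lambda r}\Big(1-\eta\sum_la'_{il}-\eta G_i'(r)\Big).$$

A positive multiple $\psi_i$ of it therefore satisfies

$$\psi_i'(r)=e^{-\lambda(r-y_i)}(1-\eta_iG_i'(r)),\qquad \eta/2\le\eta_i\le2\eta,\qquad|\eta_iG_i'|\le\tfrac12 . \tag{3-2}$$

Let $\nu=(-\nabla h(x),1)$. Then $\sum_i\nu_i\psi_i$ is a function $F_u$ with semipositive $u$.

Take $x'\ne x$, put $d=f(x')-y$, and let $\Delta$ denote increments from $y$ to $y+d$. Let $\chi(s)=\int_0^s(1-e^{-\lambda t})\,dt\ge0$. By (3-2),

$$\Delta\psi_i=d_i-\eta_i\Delta G_i-\chi(d_i)+\int_0^{d_i}(1-e^{-\lambda t})\,\eta_iG_i'(y_i+t)\,dt\le d_i-\eta_i\Delta G_i,$$

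because the last integral is at most $\chi(d_i)/2$. Also

$$\langle\nu,d\rangle=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle\le A|d|^{1+\alpha}.$$

For $|d|\le r_1$, Lemma 3-2 now gives

$$\Delta F_u\le A|d|^{1+\alpha}-\eta c_1|d|^{1+\gamma}.$$

As $\gamma<\alpha$, this is negative for $0<|d|\le r_2$, where $r_2>0$ is independent of $h$, $x$ and $\lambda$.

Suppose that $|d|>r_2$. By (3-2), we always have $\Delta\psi_i\le3/(2\lambda)$, and $\Delta\psi_i\le d_i/2$ when $d_i<0$. From (1-1) we obtain

$$\Delta F_u\le\frac{3pA}{2\lambda}-\frac{\theta r_2}{2A}.$$

This is negative for a large $\lambda$ independent of $h$ and $x$. Q.E.D.

## 4. Reduction to Lipschitz Systems

The functions of a system may be singular, with derivative zero almost everywhere. In this section we show that this gives no advantage outside a null set. The first lemma is in the spirit of the automatic regularity of additive quasiconvex functions (DEBREU and KOOPMANS 1982).

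**Lemma 4-1:** Let $\psi,\chi$ be continuous and strictly increasing, and let $K\ge1$. Let $E$ be the closed set of all $(a,b)\in\mathbb R^2$ such that, for $0<s\le1/K$,

$$\psi(a+s)-\psi(a)\le K(\chi(b)-\chi(b-Ks)),$$

$$\chi(b+s)-\chi(b)\le K(\psi(a)-\psi(a-Ks)).$$

Then $\psi'(a)>0$ for almost every $(a,b)\in E$.

*Proof.* For almost every $(a,b)\in E$, the derivative $\psi'(a)$ exists, $a$ is a density point of $E^b=\{a';\ (a',b)\in E\}$, and $b$ is a density point of $\{b';\ (a,b')\in E\}$. Suppose that $\psi'(a)=0$ at such a point. Then

$$\omega(r)=\sup_{0<s\le r}\frac{\psi(a)-\psi(a-s)}s$$

is finite, positive and nondecreasing, and tends to zero with $r$.

For small $s$ there is a $b'\in[b-2Ks,b-Ks]$ with $(a,b')\in E$. Hence, for all $a'\in E^b$,

$$\psi(a'+s)-\psi(a')\le K(\chi(b'+2Ks)-\chi(b'))\le2K^4s\,\omega(2K^2s). \tag{4-1}$$

For small $r$ we have $|[a-2r,a]\setminus E^b|\le r/(8K^4)$. Choose $a_0\in E^b\cap[a-2r,a-r]$ and $\sigma>0$. Let $a_{n+1}$ be the least point of $E^b$ not below $\min(a_n+\sigma,a)$, and continue until $a$ is reached.

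At least half of any step longer than $2\sigma$ lies outside $E^b$, so these steps have total length at most $r/(4K^4)$. Applying (4-1) to all the steps, we get

$$\psi(a)-\psi(a-r)\le\tfrac12r\,\omega(r)+4K^4r\,\omega(4K^2\sigma).$$

Let $\sigma\to0$, divide by $r$, and take the supremum over $r\le r_0$ for a small $r_0$. The result is $\omega(r_0)\le\omega(r_0)/2$, a contradiction. Q.E.D.

**Definition 4-1:** Let $j<p$, and let $K$ be a positive integer. A *$(j,K)$-system* of type $m$ is a list of nondecreasing $K$-Lipschitz functions $\varphi_{il}$ on $[-R,R]$, vanishing at $0$, such that all difference quotients of $\varphi_{j1}$ are at least $1/K$. A weight $u$ is *normalized* if $u\in[0,K]^M$ and $u_{j1}=1$.

**Lemma 4-2:** Let $\varphi$ be a system of type $m$, let $h\in H(\alpha,A)$ and let $j<p$. There is a countable family of $(j,K)$-systems of type $m$, with varying $K$, such that the following holds for almost every $x\in X$. Whenever $\varphi$ supports $x$ with a weight $u$, there are a member $\tilde\varphi$ of the family, a normalized weight $\tilde u$ and a $c>0$ for which

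$$\tilde F_{\tilde u}(y)-\tilde F_{\tilde u}(f(x))\le c\,\big(F_u(y)-F_u(f(x))\big)\qquad\text{for all }y\in[-R,R]^p. \tag{4-2}$$

Here $\tilde F$ is formed from $\tilde\varphi$ as $F$ is from $\varphi$.

*Proof.* Let $x$ be an interior point supported with the weight $u$. Take distinct $i,i'<p$ and a small $s>0$. Increasing $x_i$ by $s$ and decreasing $x_{i'}$ by $A^2s$ does not decrease $h$. Thus

$$\sum_lu_{il}\big(\varphi_{il}(x_i+s)-\varphi_{il}(x_i)\big)\le\sum_lu_{i'l}\big(\varphi_{i'l}(x_{i'})-\varphi_{i'l}(x_{i'}-A^2s)\big). \tag{4-3}$$

If one of the first $q$ blocks $(u_{il})_l$ were zero, all of them would be zero by (4-3). The interior point $x$ would then maximize $h$, which is impossible.

Since $p\ge3$, we can fix $j'<p$ different from $j$. Let $\psi$ be the sum of those $\varphi_{jl}$ with $u_{jl}>0$, and form $\chi$ in the same way for $j'$. By (4-3), $(x_j,x_{j'})$ belongs to the set $E$ of Lemma 4-1 for some integer $K$. Only countably many triples $(\psi,\chi,K)$ can occur. Moreover, the inverse image of a null set under any $f_i$ is null. So, outside one null set of points $x$, all the derivatives $\varphi_{il}'(f_i(x))$ are finite, and for every supporting weight there is an $l_0$ with $u_{jl_0}>0$ and $\varphi_{jl_0}'(x_j)>0$.

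For each $l_0$ and $K$ define

$$\tilde\varphi_{il}(t)=\min_{|t'|\le R}\Big\{\varphi_{il}(t')+\max\big(K(t-t'),\ \varepsilon_{il}(t-t')\big)\Big\},$$

where $\varepsilon_{jl_0}=1/K$ and all other $\varepsilon_{il}$ are zero. This function is at most $\varphi_{il}$, and its difference quotients lie in $[\varepsilon_{il},K]$. For large $K$ it equals $\varphi_{il}$ at $f_i(x)$, by the derivative properties just obtained and strict monotonicity.

Subtract the values at $0$ and interchange the labels $l_0$ and $1$ in block $j$. Then (4-2) holds with $c=1/u_{jl_0}$ and $\tilde u=cu$, relabelled likewise. This weight is normalized for large $K$. Q.E.D.

## 5. An Example below the Critical Exponent

In this section we prove Theorem 1-2 by a random construction, with $A=2$. Independent perturbations make many near-maxima unlikely, as in the isolation lemma of MULMULEY, VAZIRANI and VAZIRANI (1987). To treat all systems at once, we compare the entropies of functions of one and of several variables, as in Vitushkin's work on superpositions. We need only the following fact (KOLMOGOROV and TIKHOMIROV 1959): for $0<\delta<1$, the $K$-Lipschitz functions on $[-R,R]$ vanishing at $0$ can be covered by $\exp(C/\delta)$ uniform balls of radius $\delta$, where $C=C(K,R)$.

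From now on $s_k=2^{-k^2}$ $(k\ge2)$. Let $\mathcal Q_k$ be the subdivision of $X$ into closed cubes of side $s_k$. The *core* of $Q\in\mathcal Q_k$ consists of its points at distance at least $s_k/k^2$ from its boundary. Take a smooth $\beta_Q$ with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on the core, such that

$$|\nabla\beta_Q|\le Ck^2/s_k,\qquad|\nabla^2\beta_Q|\le Ck^4/s_k^2 .$$

Let the $\xi_Q$ be independent and uniformly distributed on $[0,1]$, and put

$$h(x)=-\sum_{i=1}^qx_i+\sum_{k\ge2}a_k\sum_{Q\in\mathcal Q_k}\xi_Q\beta_Q(x),\qquad a_k=c_0k^{-6}s_k^{1+\alpha}.$$

The $k$-th layer has $C^{1,\alpha}$ norm $O(c_0k^{-2})$. We fix $c_0$ so small that $h\in H(\alpha,2)$ for all values of the $\xi_Q$, and that $2a_k\le s_k/k^2$.

Fix a type $m$, a set $J$ with $|J|\ge2$, an index $j\in J$ with $j<p$, a positive integer $K$, and a rational $\gamma$ with

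$$\alpha<\gamma<\frac{|J|-1}{m_J-1}\le1. \tag{5-1}$$

Constants may depend on these data. Put $z(x)=(f_i(x))_{i\notin J}$, and call $S_z=\{x\in X;\ z(x)=z\}$ a *slice*. When $J$ contains all indices, $z$ ranges over a single point of measure one. By the remark following (1-1),

$$|\{x;\ z(x)\in Z\}|\le C|Z|\qquad\text{for every Borel set }Z. \tag{5-2}$$

Let $F_u^J$ be the part of $F_u$ with $i\in J$; the remaining part is constant on each slice. The $J$-parts of the normalized weights form a cube $U$ of dimension $m_J-1$.

Put $\delta_k=s_k^{1+\gamma}$. Choose a finite set $\mathcal F_k$ of $(j,K)$-systems and finite sets $U_k\subset U$, $T_k\subset\mathbb R$ with

$$|\mathcal F_k|\le\exp(C/\delta_k),\qquad|U_k|\,|T_k|\le C\delta_k^{-m_J},$$

so that the following two conditions hold.

(i) Every $(j,K)$-system $\varphi$ has an approximant $\varphi^k\in\mathcal F_k$ such that each function $F_u^J$ of $\varphi$, $u\in U$, is uniformly within $\delta_k$ of such a function of $\varphi^k$ with weight in $U_k$.

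(ii) Every value of any of these functions is within $\delta_k$ of $T_k$.

For $\varphi\in\mathcal F_k$, $u\in U_k$, $t\in T_k$ and a given $z$, we call $Q'\in\mathcal Q_k$ *tight* if $F^J_u\circ f\le t+3\delta_k$ on $S_z\cap Q'$, and $F^J_u\circ f\ge t-3\delta_k$ at some point of $S_z$ in the core of $Q'$.

Fix an integer $N>(2m_J+q+3)/(\gamma-\alpha)$. For $Q\in\mathcal Q_{k-1}$, we call $(Q,z)$ *crowded* for $\varphi$ if, for some $(u,t)\in U_k\times T_k$, at least $N$ cubes of $\mathcal Q_k$ in $Q$ are tight. Let $W_k(\varphi)$ be the set of all $x$ lying in some $Q\in\mathcal Q_{k-1}$ with $(Q,z(x))$ crowded. All these conditions are Borel.

**Lemma 5-1:** Almost surely, for all large $k$ and all $\varphi\in\mathcal F_k$, we have $|W_k(\varphi)|\le2/k^2$.

*Proof.* Condition on all layers other than the $k$-th. For fixed $\varphi,u,t,z$, the tightness of $Q'$ then depends only on $\xi_{Q'}$.

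Suppose that $Q'$ is tight for two values $\xi<\xi'$, and put $\omega=a_k(\xi'-\xi)$. Let $x$ be the core point provided by the value $\xi$. Passing to $\xi'$ raises $h(x)$ by $\omega$. We can restore the former value of $h$ by increasing $x_j$ by an amount in $[\omega/2,2\omega]$, without leaving $Q'$. The new objective vector differs from the former one only in its $j$-th component. So the new point lies in $S_z$, and $F_u^J$ has grown by at least $\omega/(2K)$. Hence $\omega/(2K)\le6\delta_k$, and $Q'$ is tight with probability at most $12K\delta_k/a_k$.

A cube $Q\in\mathcal Q_{k-1}$ contains fewer than $2^{2kq}$ cubes of $\mathcal Q_k$. By independence and the choice of $N$, the pair $(Q,z)$ is crowded with probability at most

$$C\delta_k^{-m_J}\big(2^{2kq}\cdot12K\delta_k/a_k\big)^N\le s_k^{q+3}$$

for large $k$, uniformly in $z$. Integrating over the bounded range of $z$ and using (5-2), we find that $|W_k(\varphi)\cap Q|$ has expectation at most $Cs_k^{q+3}$. By Markov's inequality, for large $k$ the event

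$$|W_k(\varphi)\cap Q|>|Q|/k^2$$

has probability at most $s_k^2=4^{-k^2}$.

These events are independent for the $n_k=s_{k-1}^{-q}$ cubes $Q$. The probability that at least $n_k/k^2$ of them occur is at most $2^{n_k}4^{-n_k}=2^{-n_k}$. If fewer occur, then $|W_k(\varphi)|\le2/k^2$. Thus the probability of failure for some $\varphi\in\mathcal F_k$ is at most

$$\exp(Cs_k^{-1-\gamma})\,2^{-n_k}.$$

This is summable, since $n_k=s_k^{-q+o(1)}$ and $q\ge2>1+\gamma$. The Borel–Cantelli lemma completes the proof. Q.E.D.

**Lemma 5-2:** Let $h$ satisfy the conclusion of Lemma 5-1, and let $\varphi$ be any $(j,K)$-system. Then the compact set $E$ of points which maximize $F_u\circ f$ for some normalized $u$ is null.

*Proof.* Let $E_{k_0}$ consist of those $x\in E$ which, for every $k>k_0$, lie in a core of $\mathcal Q_k$ and outside $W_k(\varphi^k)$. The set excluded at level $k$ has measure $O(k^{-2})$. So the sets $E_{k_0}$ cover almost all of $E$, and it suffices to show that each is null.

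Fix $z$ and $n>k_0$. Put $\rho=c\,\delta_n/s_{n-1}$, with a small constant $c$. Cover $U$ by $O(\rho^{-(m_J-1)})$ balls of radius $\rho$ with centres in $U$. For one centre $u^*$, let $Y$ be the set of points of $E_{k_0}\cap S_z$ having a maximizing normalized weight whose $J$-part is in this ball. For $x\in Y$ and $x'\in S_z$, the Lipschitz bounds give

$$F_{u^*}^J(f(x'))-F_{u^*}^J(f(x))\le C\rho\,|x'-x|. \tag{5-3}$$

Let $k_0<k\le n$, and let $Q\in\mathcal Q_{k-1}$ meet $Y$. Since $\delta_k/s_{k-1}$ decreases with $k$, a suitable $c$ makes the right side of (5-3) at most $\delta_k$ for $x,x'\in Q$. Thus at every point of $Y\cap Q$ the function $F^J_{u^*}\circ f$ is within $\delta_k$ of its maximum on $S_z\cap Q$.

Approximate this function and its maximum according to (i) and (ii). We obtain one pair $(u,t)\in U_k\times T_k$ for which every cube of $\mathcal Q_k$ meeting $Y\cap Q$ is tight for $\varphi^k$. Since $(Q,z)$ is not crowded, there are fewer than $N$ such cubes. By induction, $Y$ meets at most $s_{k_0}^{-q}N^n$ cubes of $\mathcal Q_n$.

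Now $N^n=s_n^{-o(1)}$ and $\rho=s_n^{\gamma+o(1)}$. Hence the image of $E_{k_0}\cap S_z$ under $(f_i)_{i\in J\setminus\{j\}}$ has $(|J|-1)$-dimensional measure at most

$$s_n^{\,|J|-1-\gamma(m_J-1)-o(1)},$$

which tends to zero by (5-1). By Fubini's theorem, the image of $E_{k_0}$ under the bi-Lipschitz map $(f_i)_{i\ne j}$ is null. Q.E.D.

*Proof of Theorem 1-2.* There are only countably many choices of $m,J,j,K,\gamma$. Take an $h$ satisfying the conclusion of Lemma 5-1 for all of them. If $\alpha<\alpha(m)$, some $J,j,\gamma$ satisfy (5-1). By Lemma 4-2, almost all points supported by a given system of type $m$ lie in countably many sets of the kind treated in Lemma 5-2. Q.E.D.

## 6. The Critical Exponent

Theorem 1-2 gives the "only if" part of Theorem 1-1 when $\alpha<\alpha(m)$. In this section we settle the remaining case.

**Theorem 6-1:** If $\alpha=\alpha(m)<1$, no system of type $m$ supports every $x\in X$ for every $h\in H(\alpha,2)$.

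*Proof.* Let $J$ attain the maximum defining $\alpha(m)$. Put $n=|J|-1$ and $N=m_J-1$, so that $\alpha=n/N$ and $N>n$. Fix $j\in J$ with $j<p$. For a small $c>0$, the functions

$$h^*(x')=-\sum_ix'_i,\qquad h_x(x')=h^*(x')+c|x'-x|^{1+\alpha}\quad(x\in X)$$

belong to $H(\alpha,2)$. Below, $f$ and the slices refer to $h^*$, and $X'=[0,\frac12]^q$.

Suppose that one system supports each $x$ for $h_x$. Since $h^*\le h_x$ with equality at $x$, the same weight supports $x$ for $h^*$. Apply Lemma 4-2 to $h^*$. By (4-2), almost every $x$ is a maximizer for $h_x$ with a normalized weight and one of countably many $(j,K)$-systems.

For $x,x'\in X'$, increase $x'_j$ by $\frac c2|x'-x|^{1+\alpha}$. The resulting point belongs to $X$, and the value of $h_x$ there is at least $h^*(x')$. Hence almost every $x\in X'$ satisfies, for one of those systems and a normalized $u$,

$$F_u(f(x'))+\frac c{2K}|x'-x|^{1+\alpha}\le F_u(f(x))\qquad\text{for all }x'\in X'. \tag{6-1}$$

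For a fixed $(j,K)$-system, these points $x$ form a compact set. We reach a contradiction by showing that it is null.

By Fubini's theorem it suffices to work in one set $S=S_z\cap X'$, a convex subset of an $n$-dimensional affine space. On $S$ we can write

$$F_u(f(x))=\text{const}+\varphi_{j1}(x_j)+\langle v,\Gamma(x)\rangle,$$

where $v\in[0,K]^N$ collects the free weights belonging to $J$, and $\Gamma:S\to\mathbb R^N$ is Lipschitz. Adding (6-1) for two pairs $(x,v)$ and $(x',v')$, we obtain

$$\frac cK|x-x'|^{1+\alpha}\le\langle v-v',\ \Gamma(x)-\Gamma(x')\rangle. \tag{6-2}$$

Thus $x=Y(v)$ for a continuous map $Y$ on a compact set $V\subset[0,K]^N$. We must show that $|Y(V)|=0$.

Let $0<\varepsilon<1$. By Rademacher's theorem, almost all of $S$ is a disjoint union of countably many Borel sets $B$, each with a linear map $\Lambda$ such that

$$|\Gamma(x)-\Gamma(x')-\Lambda(x-x')|\le\varepsilon|x-x'|\qquad(x,x'\in B).$$

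The norms of these maps can be bounded independently of $B$ and $\varepsilon$. Let $P$ be the orthogonal projection onto an $n$-dimensional subspace containing the range of $\Lambda$. For $v,v'\in Y^{-1}(B)$, (6-2) gives

$$|Y(v)-Y(v')|^\alpha\le C\big(|P(v-v')|+\varepsilon|v-v'|\big).$$

Consider a box with $n$ sides of length $\rho$ along that subspace and $N-n$ sides of length $\rho/\varepsilon$ orthogonal to it. The part of $Y^{-1}(B)$ in the box has an image of diameter at most $C\rho^{1/\alpha}$. The measure of this image is at most $C\rho^N$, which is $C\varepsilon^{N-n}$ times the volume of the box.

Such boxes are the images of cubes under one linear isomorphism. They therefore cover $Y^{-1}(B)$ with total volume arbitrarily close to its measure, and so

$$|B\cap Y(V)|\le C\varepsilon^{N-n}|Y^{-1}(B)|.$$

Summing over $B$, we get $|Y(V)|\le C\varepsilon^{N-n}K^N$. Let $\varepsilon\to0$. Q.E.D.

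Theorems 3-1, 1-2 and 6-1 together prove Theorem 1-1. We have not decided whether, at $\alpha=\alpha(m)<1$, a system can always be found when it is allowed to depend on $h$.

## 7. The Number of Weights and Saddle-Point Problems

In this section we draw two consequences. For $0<\alpha<1$, let $M(\alpha)$ be the least number of functions in a system which supports every $x\in X$ for every $h\in H(\alpha,A)$. By Theorem 1-1, it is finite and independent of $A\ge2$.

**Corollary 7-1:** $M(\alpha)\ge\lfloor(p-1)/\alpha\rfloor+2$, with equality if $\alpha\le1/(p-1)$.

*Proof.* Taking all indices for $J$ in Theorem 1-1 gives $M-1>q/\alpha$, which is the inequality.

Let $\alpha\le1/q$, $M=\lfloor q/\alpha\rfloor+2$ and $t=\lfloor(M-1)/q\rfloor$. Then $t\ge q$, so $p\le M\le q(t+1)\le pt$. Choose $m_i\in\{1,\dots,t\}$ with sum $M$. For every $J$,

$$m_J-1\ge M-1-(p-|J|)\frac{M-1}q=(|J|-1)\frac{M-1}q .$$

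Hence $\alpha(m)=q/(M-1)<\alpha$. Q.E.D.

Finally we turn to the production problem of KOJIMA (1971, Section 7), with $q\ge2$ resources. Let $\mathbf 1=(1,\dots,1)$.

**Problem 7-1:** Let $\Omega$ be a set, $f_0:\Omega\to\mathbb R$ and $g:\Omega\to[0,1]^q$. For a given $z\in[0,1]^q$, maximize $f_0(x)$ subject to $g(x)\le z$.

**Assumption 7-1:** The maximum $V(z)$ is attained for every $z$, and $x\mapsto V(\mathbf 1-x)$ belongs to $H(\alpha,A)$.

We give each resource $k$ multipliers by means of the Lagrangian

$$L(v,x)=\psi_0(f_0(x))-\sum_{j=1}^q\sum_{l=1}^kv_{jl}\big(\psi_{jl}(g_j(x))-\psi_{jl}(z_j)\big),$$

where $\psi_0$ and the $\psi_{jl}$ are continuous, strictly increasing and independent of $z$. A saddle point is a pair $\hat v\ge0$, $\hat x\in\Omega$ such that $L(\hat v,x)\le L(\hat v,\hat x)\le L(v,\hat x)$ for all $x\in\Omega$ and all $v\ge0$.

**Corollary 7-2:**

(i) If $1/k<\alpha<1$, the functions $\psi_0,\psi_{jl}$ can be chosen, depending only on $q,k,\alpha,A$, so that under Assumption 7-1 every solution of Problem 7-1, for every $z$, belongs to a saddle point.

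(ii) If $0\le\alpha<1/k$, there is a problem satisfying Assumption 7-1 for which, whatever these functions are, saddle points exist only for a null set of $z$.

*Proof.* Let $m=(k,\dots,k,1)$, so that $\alpha(m)=1/k$.

(i) Take the system of Theorem 3-1, and put $\psi_0=\varphi_{p1}$ and $\psi_{jl}(t)=-\varphi_{jl}(1-t)$. Since $V$ increases strictly in each variable, a solution $\hat x$ satisfies $g(\hat x)=z$. This gives the second saddle-point inequality.

Put $h(x)=V(\mathbf 1-x)$. The weight constructed in Theorem 3-1 for the point $\mathbf 1-z$ has $u_{p1}>0$, so we may take $\hat v_{jl}=u_{jl}/u_{p1}$. The first inequality then follows from $(\mathbf 1-g(x),f_0(x))\le f(\mathbf 1-g(x))$ and the monotonicity of $F_u$.

(ii) Take $h$ from Theorem 1-2, and put $\Omega=X$, $g(x)=x$ and $f_0(x)=h(\mathbf 1-x)$. At a saddle point, $\hat x$ solves Problem 7-1, so $\hat x=z$. The first saddle-point inequality then says that $\mathbf 1-z$ is supported by the system $\varphi_{p1}=\psi_0$, $\varphi_{jl}(t)=-\psi_{jl}(1-t)$. By Theorem 1-2, such $z$ form a null set. Q.E.D.
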